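\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{define}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\normsq}[1]{\left\|#1\right\|^2}
\newcommand{\leos}[1]{\overset{#1}{\le}}
\newcommand{\eqos}[1]{\overset{#1}{=}}
\newcommand{\SLR}{\mathrm{SLR}}
\newcommand{\DLR}{\mathrm{DLR}}

\title{The Minimax Static Local Regret of Event-Driven Online\\ Vertical Federated Learning under I.I.D.\ Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

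\begin{document}
\maketitle

\begin{abstract}
In event-driven online Vertical Federated Learning (VFL), a client can change its parameters only when an event activates it. We determine what this restriction costs. For bounded smooth losses and i.i.d.\ activation sets with any known joint law, we find the minimax static local regret of learners with full access to past losses and unlimited computation. For any horizon $T$ of at least four windows, the upper and lower bounds agree up to absolute constants, whatever the dimension and the number of clients. For a fixed law and a growing effective window length $W$, the centralized rate $T/W^2$ is attainable if and only if some event activates all clients at once. Otherwise the rate is $T/W$, even with two scalar clients that know every future loss. Thus two laws can agree on every proper subset of the clients and have different regret exponents. When each event activates one of several clients, the coefficient of $T/W$ is of order $1/\sqrt{p_1p_2}$, where $p_1,p_2$ are the two smallest activation probabilities. The same rates hold for the unsmoothed local regret on slowly drifting streams.
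\end{abstract}

\section{Introduction}

In VFL, several clients hold different features of the same samples, and each trains its own block of a joint model. \citet{wang2025event} pointed out that a streaming sample is usually produced by an \emph{event} that concerns only some of the clients. In their framework the server and the activated clients update, while the passive clients keep their parameters. For non-convex losses they state a local regret bound which, after tuning the step size, is of order $T/\sqrt W$ for a window of effective length $W$. This is $O(T^{3/4})$ at $W=\sqrt T$. The events enter the bound only through the smallest and largest activation probabilities.

It is not clear from this bound what event-driven updating really costs. A centralized learner attains static local regret $T/W^2$ by moving, in every round, to a nearly stationary point of the window-averaged loss \citep{hazan2017efficient}. A client activated with probability $p$ sees about $pW$ events per window, so one might expect that enough computation gives $T/(pW)^2$.

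We show that this expectation fails as soon as there are two clients. A stationary point can move in a direction that involves several blocks. Clients that are activated at different times must then follow it in a zigzag, and the model in service between two activations is not stationary. Computation does not remove this cost. Its size depends on which clients are activated \emph{together}, and we determine that dependence for every joint law.

Our criterion is the static local regret (SLR), which evaluates all losses in the window at the current parameter. It is the criterion of the SLR algorithms of \citet{wang2025event}. Their main theorem is stated for the dynamic local regret (DLR), which uses past parameters, but its descent argument applies to SLR (Remark~\ref{rem:dlr}). Our results cover DLR only for window length one, where the two notions coincide.

For i.i.d.\ events, bounded smooth losses and a horizon of at least four windows, we prove the following.
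\begin{itemize}[topsep=0pt,leftmargin=10pt]
\item Every learner has SLR of order at least $T\,R(\mu,W)$, where $R$ is defined by explicit convex programs in the activation law $\mu$ (Theorem~\ref{theo:lower}). The hard losses use one scalar per client, and the proof places no limit on gradient queries or communication.
\item A learner that knows $\mu$ and has full access to past losses attains this rate up to an absolute constant, even when the losses depend on the events (Theorem~\ref{theo:upper}). The same rate holds for DLR with window length one on slowly drifting streams (Corollary~\ref{coro:drift}).
\item We evaluate $R$ for the activation schemes in Section~\ref{sec:examples}. For a fixed law with no event that activates all clients, the optimal SLR at $W=\sqrt T$ is $\Theta(\sqrt T)$. For $M\ge2$ clients activated independently with probability $p\le3/4$, one gradient step per round is minimax optimal whenever $1/p\le W\le p^{1-2M}$.
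\end{itemize}

\paragraph{Notation}
We write $[M]=\{1,\dots,M\}$. The parameter $w=[w_0,w_1,\dots,w_M]$ consists of the server's block $w_0$ and the clients' blocks $w_m\in\mbR^{d_m}$, $d_m\ge1$. Its value in round $t$ is $w^t$. Norms are Euclidean, and $\asymp$ means equality up to absolute constant factors.

\section{Related work: local regret and partial activation}

\paragraph{Local regret}
\citet{hazan2017efficient} introduced SLR for a uniform window of length $l$. They proved the rate $T/l^2$ with many gradient steps per round, a matching lower bound on an interval, and the rate $T/l$ with one step per round. \citet{jia2026achieving} obtained matching bounds of order $T/W^2$ for exponentially weighted windows in bilevel problems. To our knowledge, this is the strongest earlier lower bound on SLR without a limit on queries. \citet{guan2023online} showed that learners limited to one window gradient per round do worse, and \citet{guan2024hardness} gave single-query lower bounds for unsmoothed losses. Those bounds restrict what the learner observes, whereas our bound $\Omega(T/W)$ holds when all losses are known in advance. DLR is due to \citet{aydore2019dynamic}. \citet{hallak2026stationarity} argued for measuring stationarity on the unsmoothed losses, and Corollary~\ref{coro:drift} treats the squared version of that criterion.

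\paragraph{Partial activation}
The closest work is \citet{wang2025event}, whose update restriction we adopt. They give no lower bound. Partial participation has also been studied in offline VFL \citep{beznosikov2026exploring} and in distributed online convex optimization \citep{liu2026oco}. Updating a random set of blocks with a general law is known as arbitrary sampling in coordinate descent, where admissible step sizes are derived from pairwise inclusion probabilities \citep{qu2016coordinate}. In our problem, even the joint laws of all sets of $M-1$ clients do not determine the exponent.

Our upper bound borrows three devices: the telescoping of window losses from \citet{hazan2017efficient}, the comparison with a virtual iterate \citep{mania2017perturbed,stich2020error}, and evaluation at a random point of a path to turn an expectation into an integral \citep{zhang2020complexity,cutkosky2023optimal}. The zigzag of coordinate methods in a diagonal valley is classical. We turn it into a lower bound for all learners and all activation laws.

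\section{Method}

\subsection{Problem definition}

There are a server and $M$ clients. Round $t$ begins with a parameter $w^t$. An event activates a possibly empty set $A_t\subseteq[M]$, and the loss $f^t$ is revealed as a function on the whole parameter space. A \emph{learner} is any rule, possibly randomized, that then chooses $w^{t+1}$ from the history subject to
\begin{align}\label{eq:frozen}
w_m^{t+1}=w_m^t\qquad\text{for every client }m\notin A_t .
\end{align}
The sets $A_t$ have a known law $\mu$. For $A\sim\mu$, put $p_m=\PP(m\in A)$ and $q=\PP(A=[M])$. Every client is assumed to be activated with positive probability, and we number the clients so that $0<p_1\le\dots\le p_M$.

\begin{define}
\textbf{Static local regret:} For $l\ge1$ and $0<\alpha\le1$, let $W=\sum_{j=0}^{l-1}\alpha^j$. With $f^t\equiv0$ for $t\le0$, define
\begin{align}
F_t(w)\triangleq\frac1W\sum_{j=0}^{l-1}\alpha^jf^{t-j}(w),\qquad
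\SLR_l(T)\triangleq\sum_{t=1}^T\normsq{\nabla F_t(w^t)} .
\end{align}
\end{define}

\begin{remark}\label{rem:dlr}
$\DLR_l(T)$ is obtained by replacing $\nabla f^{t-j}(w^t)$ with $\nabla f^{t-j}(w^{t-j})$. The first inequality in Appendix~A of \citet{wang2025event} applies the descent lemma to the window average between $w^t$ and $w^{t+1}$. This is valid for $F_t$. With past parameters it is not, and their $O(T^{3/4})$ bound then fails. Indeed, with full activation and exact gradients their algorithm is deterministic, so one can fix in advance the stream $f^t(w)=\sin(\theta-\theta^t)$, where $\theta$ is one coordinate of $w$. All gradients $\nabla f^t(w^t)$ equal the same unit vector, and $\DLR_l(T)\ge T-l+1$. We therefore study the quantity that their descent argument addresses.
\end{remark}

\begin{define}\label{def:rate}
\textbf{Friction and rate:} For $0<\beta\le p_1$, let $\mathcal H_\beta$ be the set of functions $h$ on subsets of $[M]$ with $\E h(A)=1$ and $0\le h(A)\le\ind{1\in A}/\beta$. Define the friction $\kappa(\beta)\ge0$ and the rate $R$ by
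\begin{align}
\kappa(\beta)^2&\triangleq\min_{h\in\mathcal H_\beta}\ \max_{m\in[M]}\ \frac{\E\left[h(A)^2\,\ind{m\notin A}\right]}{p_m},\label{eq:kappa}\\
R(\mu,W)&\triangleq\min\left\{1,\ \inf_{0<\beta\le p_1}\left(\frac1{(\beta W)^2}+\frac{\kappa(\beta)}W\right)\right\}.\label{eq:R}
\end{align}
\end{define}

The function $h$ says how the movement of the model is shared among the types of event. If the model advances by $h(A)$ while client $m$ is passive, that client stays behind for about $1/p_m$ rounds, which explains Eq.~\ref{eq:kappa}. Using only the best events lowers the friction. However, the learner then waits about $1/\beta$ rounds between moves, during which $\nabla F_t$ can drift by about $1/(\beta W)$. Note that $R\ge1/W^2$.

\subsection{A travelling wave in a diagonal valley}

Let $\theta_m$ be the first coordinate of $w_m$. Given a speed $v$ and weights $\nu_2,\dots,\nu_M\ge0$ of sum at most one, the hard stream is
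\begin{align}\label{eq:wave}
f^t(w)=\frac13\Big(\cos(\theta_1-vt)+\sum_{m:\,\nu_m>0}\nu_m\cos\phi_m\Big),\qquad
\phi_m=\frac{\theta_m}{\sqrt{\nu_m}}-\theta_1 .
\end{align}
This is a VFL loss with scalar embeddings $\theta_m$ and label $vt$. The sum ties the clients together, and the first term makes all stationary points travel at speed $v$. Periodicity prevents the learner from escaping to a flat region. The scaling by $\sqrt{\nu_m}$ keeps both the loss and its Hessian bounded independently of $M$.

For intuition, take two clients that are each activated with probability $p$, but never together. The window damps the wave to amplitude about $1/(vW)$, so standing still costs $1/(vW)^2$ per round. Following the wave takes separate steps of length $v/p$, which costs $(v/p)^2$ per round. At $v=\sqrt{p/W}$ both costs equal $1/(pW)$. For a general law, we take $\nu$ to be an optimal dual solution of Eq.~\ref{eq:kappa}.

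\subsection{Event-driven path following}

Algorithm~\ref{algo:path} works in epochs. At the start of an epoch it freezes the window loss and plans a descent path. A target $z^t$ advances along the path by an amount that depends on the event, and each activated client copies its block of the target. The starting position is shifted at random. As a result, the expected squared step of each block is bounded by that block's energy along the path, for all step lengths at once. We describe the algorithm for losses that are bounded by one and have $1$-Lipschitz gradients. The general case is a rescaling (Appendix~\ref{app:prelim}).

\begin{lemma}\label{lem:path}
\textbf{Descent path:} Let $\Phi$ be bounded with Lipschitz gradient, let $z$ be a point, and let $H>0$. There is a Lipschitz path $\gamma$ on $\mbR$, equal to $z$ on $(-\infty,0]$ and constant on $[1,\infty)$, along which $\Phi$ does not increase, with the following properties. For $I=\Phi(z)-\Phi(\gamma(1))$ and every real random variable $X$ with density at most one,
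\begin{align}\label{eq:path}
\int_\mbR\normsq{\gamma'(s)}ds\le2HI,\qquad
\E\normsq{\nabla\Phi(\gamma(X))}\le\PP(X<0)\normsq{\nabla\Phi(z)}+\frac{3I}H .
\end{align}
\end{lemma}

\begin{algorithm}[ht]
\caption{Event-driven path following}\label{algo:path}
\begin{algorithmic}[1]
\REQUIRE $\beta\in(0,p_1]$ and a minimizer $h$ in Eq.~\ref{eq:kappa}
\STATE set $N=\lceil8/\beta\rceil$, $H=\big(\frac1{\beta W}+\beta\kappa(\beta)\big)^{-1}$ and $z^1=w^1=0$
\FOR{$t\in[T]$}
\IF{$t=kN+1$ for an integer $k$}
\STATE let $\gamma$ be the path of Lemma~\ref{lem:path} for $(F_{kN},z^t,H)$, and draw $X$ uniformly from $[-1,0]$
\ENDIF
\STATE observe $A_t$ and $f^t$
\STATE $X\leftarrow X+\beta h(A_t)$ and $z^{t+1}\leftarrow\gamma(X)$
\STATE $w^{t+1}_m\leftarrow z^{t+1}_m$ for $m\in A_t\cup\{0\}$, and $w^{t+1}_m\leftarrow w^t_m$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret analysis}

\subsection{Assumption}

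Assumptions~\ref{assum:smooth} and~\ref{assum:bounded} are the smoothness and bounded-loss conditions of \citet{wang2025event}. They imply the bounded-gradient condition of that paper with $\mathbf G=\sqrt{2LD}$. We work with exact gradients, which satisfy its noise conditions. Assumption~\ref{assum:events} allows any dependence among the clients within an event. It also allows the same sample to determine both the event and the loss.

\begin{assumption}\label{assum:smooth}
\textbf{Lipschitz gradient:} $\|\nabla f^t(w)-\nabla f^t(w')\|\le L\|w-w'\|$ for all $t,w,w'$.
\end{assumption}

\begin{assumption}\label{assum:bounded}
\textbf{Bounded loss:} $|f^t(w)|\le D$ for all $t,w$.
\end{assumption}

\begin{assumption}\label{assum:events}
\textbf{I.i.d.\ events:} $A_t$ has law $\mu$ and is independent of the history before it, which includes $w^t$. The loss $f^t$ may depend on that history and on $A_t$.
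\end{assumption}

\subsection{Theorem}

\begin{theo}\label{theo:lower}
\textbf{Lower bound:} Let Assumption~\ref{assum:events} hold and let $T\ge4l$. For every learner there is a loss sequence, fixed in advance and satisfying Assumptions~\ref{assum:smooth} and~\ref{assum:bounded}, such that
\begin{align}
\E\,\SLR_l(T)\ge\frac{LD\,T\,R(\mu,W)}{3\cdot10^6}.
\end{align}
If $R(\mu,W)\ge648/W^2$, a single sequence works for all learners. In that case the bound also holds for learners that know all future losses.
\end{theo}

\begin{theo}\label{theo:upper}
\textbf{Upper bound:} Under Assumptions~\ref{assum:smooth}--\ref{assum:events}, for all $T\ge1$ and $\beta\in(0,p_1]$, Algorithm~\ref{algo:path} satisfies
\begin{align}
\E\,\SLR_l(T)\le12000\,LD\,T\min\left\{1,\ \frac1{(\beta W)^2}+\frac{\kappa(\beta)}W\right\}.
\end{align}
\end{theo}

\begin{remark}
For $T\ge4l$, the minimax expected SLR is therefore $\asymp LD\,T\,R(\mu,W)$. The constants do not depend on $\mu$, $M$, $l$, $\alpha$ or the dimensions of the blocks.
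\end{remark}

\begin{coro}\label{coro:drift}
\textbf{Drifting streams:} Let $W\ge1$ be an integer and $T\ge4W$. Consider the streams that satisfy Assumptions~\ref{assum:smooth}--\ref{assum:events} and, with $f^0\equiv0$,
\begin{align*}
|f^t(w)-f^{t-1}(w)|\le\frac{2D}W,\qquad\normsq{\nabla f^t(w)-\nabla f^{t-1}(w)}\le\frac{8LD}{W^2}\qquad\text{for all }t\ge1\text{ and }w.
\end{align*}
On this class, the minimax expected value of $\DLR_1(T)=\sum_{t=1}^T\normsq{\nabla f^t(w^t)}$ is $\asymp LD\,T\,R(\mu,W)$.
\end{coro}

For comparison, consider the learner in which the server and the activated clients take one gradient step on $F_t$. For $\alpha=1$ this is Algorithm~5 of \citet{wang2025event}. The argument of \citet{hazan2017efficient} extends to it as follows.

\begin{prop}\label{prop:onestep}
\textbf{One step per round:} Under Assumptions~\ref{assum:smooth}--\ref{assum:events}, the update $w_m^{t+1}=w_m^t-\frac1L\nabla_{w_m}F_t(w^t)$ for $m\in A_t\cup\{0\}$ has $\E\,\SLR_l(T)\le80LD\,T/(p_1W)$.
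\end{prop}

Theorem~\ref{theo:lower} is proved in Appendix~\ref{app:lower}. Lemma~\ref{lem:path} and Theorem~\ref{theo:upper} are proved in Appendix~\ref{app:upper}, and the remaining statements in Appendix~\ref{app:rest}.

\section{Examples}\label{sec:examples}

\subsection{Result on a fixed activation law}

\begin{coro}\label{coro:dichotomy}
Fix $\mu$ and let $W\to\infty$. Then $R(\mu,W)=\Theta(W^{-2})$ if $q>0$, and $R(\mu,W)=\Theta(W^{-1})$ if $q=0$, with constants depending on $\mu$.
\end{coro}

For $M\ge2$, let $A$ be uniform among the sets with an even number of passive clients, or among those with an odd number. Under both laws, any $M-1$ clients are activated by independent fair coins. The first law has rate $T/W^2$ and the second has rate $T/W$. Hence no bound in terms of the probabilities $p_m$, or of the joint laws of proper subsets of the clients, can be tight for all laws.

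\subsection{Result on single-client events}

A transaction that involves only one company is a motivating example of \citet{wang2025event}.

\begin{coro}\label{coro:single}
If $M\ge2$ and every event activates at most one client, then
\begin{align}
R(\mu,W)=\min\left\{1,\ \frac1{(p_1W)^2}+\frac1{\sqrt{p_1p_2}\,W}\right\}.
\end{align}
\end{coro}

For long windows, the factor $1/p_1$ of Proposition~\ref{prop:onestep} can thus be improved to $1/\sqrt{p_1p_2}$, and no further.

\subsection{Result on independent activation}

\begin{coro}\label{coro:independent}
Let $M\ge2$ clients be activated independently, so that $q=\prod_mp_m$. If the $p_m$ are all equal, or all at most $3/4$, then
\begin{align}\label{eq:independent}
R(\mu,W)\asymp\min\left\{1,\ \frac1{(qW)^2},\ \frac1{(p_1W)^2}+\frac1W\sqrt{\frac{1-p_2}{p_1p_2}}\right\}.
\end{align}
\end{coro}

The case $p_m=p$ is the ``Random'' scheme of \citet{wang2025event}. If $p\le3/4$ and $1/p\le W\le p^{1-2M}$, the rate is $1/(pW)$. Proposition~\ref{prop:onestep} is then optimal, and additional computation gains only a constant factor. This range of windows is exponentially long in $M$.

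Rare dropouts also matter. If $p=1-\varepsilon$ with $0<\varepsilon\le1/2$ and $M\ge\max\{2,\varepsilon^{-1}\ln W\}$, then $qW\le1$ and $R\asymp W^{-2}+\sqrt\varepsilon/W$. A large federation keeps the centralized rate only when $\varepsilon=O(W^{-2})$.

\section{Limitations}

Algorithm~\ref{algo:path} serves to show that the lower bound is tight under the restriction in Eq.~\ref{eq:frozen}. It uses the law $\mu$ and an exact gradient flow of the window loss, including derivatives in passive blocks. It therefore does not keep the savings in computation and communication of \citet{wang2025event}. Theorem~\ref{theo:lower} applies to their more restricted protocol as well, but for that protocol we have shown it to be tight only when $R$ is of order $\min\{1,1/(p_1W)\}$.

We do not treat events that are dependent across rounds, and our upper bounds do not treat noisy gradients. If a gradient bound $\mathbf G$ much smaller than $\sqrt{LD}$ is imposed, Theorem~\ref{theo:lower} holds with $\mathbf G^2/2$ in place of $LD$, and the two bounds differ by a further factor of order $LD/\mathbf G^2$. The numerical constants have not been optimized.

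\section{Conclusion}

For i.i.d.\ events and bounded smooth losses, we have determined up to absolute constants the static local regret that is forced by freezing passive clients. The answer depends on the joint activation law through its friction. When no event activates all clients, no amount of computation recovers the centralized rate $T/W^2$, and for a fixed law the optimal rate is $T/W$.

\begin{thebibliography}{99}

\bibitem[Aydore et~al.(2019)]{aydore2019dynamic}
S.~Aydore, T.~Zhu, and D.~Foster. Dynamic local regret for non-convex online forecasting. In \emph{NeurIPS}, 2019.

\bibitem[Beznosikov et~al.(2026)]{beznosikov2026exploring}
A.~Beznosikov et~al. Exploring new frontiers in vertical federated learning: the role of saddle point reformulation. arXiv:2602.15996, 2026.

\bibitem[Cutkosky et~al.(2023)]{cutkosky2023optimal}
A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.

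\bibitem[Guan et~al.(2023)]{guan2023online}
Z.~Guan, Y.~Zhou, and Y.~Liang. Online nonconvex optimization with limited instantaneous oracle feedback. In \emph{COLT}, 2023.

\bibitem[Guan et~al.(2024)]{guan2024hardness}
Z.~Guan, Y.~Zhou, and Y.~Liang. On the hardness of online nonconvex optimization with single oracle feedback. In \emph{ICLR}, 2024.

\bibitem[Hallak(2026)]{hallak2026stationarity}
N.~Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.

\bibitem[Hazan et~al.(2017)]{hazan2017efficient}
E.~Hazan, K.~Singh, and C.~Zhang. Efficient regret minimization in non-convex games. In \emph{ICML}, 2017.

\bibitem[Jia et~al.(2026)]{jia2026achieving}
T.~Jia, H.~Wang, and C.~Chen. Achieving better local regret bound for online non-convex bilevel optimization. arXiv:2602.06457, 2026.

\bibitem[Liu et~al.(2026)]{liu2026oco}
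Y.~Liu, L.~Yang, and S.~Lei. OCO-S$^2$: Online convex optimization with stateful costs and sparse communication. arXiv:2605.16047, 2026.

\bibitem[Mania et~al.(2017)]{mania2017perturbed}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem[Qu and Richt\'arik(2016)]{qu2016coordinate}
Z.~Qu and P.~Richt\'arik. Coordinate descent with arbitrary sampling II: expected separable overapproximation. \emph{Optimization Methods and Software}, 31(5), 2016.

\bibitem[Stich and Karimireddy(2020)]{stich2020error}
S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: SGD with delayed gradients. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Wang et~al.(2025)]{wang2025event}
G.~Wang, B.~Wang, B.~Gu, and C.~Ling. Event-driven online vertical federated learning. In \emph{ICLR}, 2025. arXiv:2506.14911.

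\bibitem[Zhang et~al.(2020)]{zhang2020complexity}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.

\end{thebibliography}

\appendix

\section{Regret analysis: preliminaries}\label{app:prelim}

Replacing $f^t(w)$ by $f^t(\sqrt{D/L}\,w)/D$ preserves Eq.~\ref{eq:frozen} and divides squared gradient norms by $LD$. We therefore take $L=D=1$ in all proofs.

For $g=\nabla f^t(w)$, smoothness gives $\normsq g\le f^t(w+g)-f^t(w-g)\le2$. In particular, $\SLR_l(T)\le2T$ for every learner. Each $F_t$ is bounded by one and has a $1$-Lipschitz gradient, and $F_0\equiv0$. Moreover,
\begin{align*}
W(F_t-F_{t-1})=f^t-\sum_{j=1}^{l-1}(\alpha^{j-1}-\alpha^j)f^{t-j}-\alpha^{l-1}f^{t-l}
\end{align*}
is $f^t$ minus a convex combination of earlier losses. Hence, for all $s,t\ge0$ and all $w$,
\begin{align}\label{eq:drift}
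|F_t(w)-F_s(w)|\le\frac{2|t-s|}W,\qquad
\normsq{\nabla F_t(w)-\nabla F_s(w)}\le\frac{8(t-s)^2}{W^2}.
\end{align}

\section{Regret analysis: lower bound}\label{app:lower}

\textit{Proof of Theorem~\ref{theo:lower}:}

Write $R=R(\mu,W)$. If $R<648/W^2$, we make the newest loss unpredictable, as in \citet{hazan2017efficient}. Let $f^t(w)=\cos(\theta_1-\zeta_t)$, with phases $\zeta_t$ that are uniform on $[0,2\pi]$ and independent of each other and of the events. Given the history before round $t$, the derivative $\partial_{\theta_1}F_t(w^t)$ has variance $1/(2W^2)$. So $\E\,\SLR_l(T)\ge T/(2W^2)\ge TR/1296$, and the same bound holds for some fixed choice of the phases.

From now on $R\ge648/W^2$. Put
\begin{align*}
\beta=\frac1W\sqrt{\frac2R},\qquad\text{so that}\qquad\frac{\sqrt2}W\le\beta\le\frac1{18}\quad\text{and}\quad\frac1{(\beta W)^2}=\frac R2 .
\end{align*}

\paragraph{a) The weights.}
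If $\beta>p_1$, set all $\nu_m=0$. If $\beta\le p_1$, Eq.~\ref{eq:R} gives $R\le R/2+\kappa(\beta)/W$, so $\beta^2\kappa(\beta)^2\ge R/2$. The term $m=1$ in Eq.~\ref{eq:kappa} vanishes, so $M\ge2$ in this case. For $\nu$ in the probability simplex on $\{2,\dots,M\}$, let
\begin{align*}
Q_\nu(h)=\sum_{m\ge2}\frac{\nu_m}{p_m}\E\left[h(A)^2\ind{m\notin A}\right].
\end{align*}
This function is continuous, convex in $h$ and linear in $\nu$, and $\mathcal H_\beta$ is compact and convex. By the minimax theorem we can choose $\nu$ so that $Q_\nu\ge\kappa(\beta)^2$ on $\mathcal H_\beta$. If $0\le a(A)\le\ind{1\in A}$ and $\E a(A)\ge\beta$, then $a/\E a(A)\in\mathcal H_\beta$. Every such $a$ therefore satisfies
\begin{align}\label{eq:dual}
Q_\nu(a)\ge\beta^2\kappa(\beta)^2\ge R/2 .
\end{align}

\paragraph{b) The stream.}
Since $3\beta l\ge3\beta W>\pi$, there is $v\in[15\beta,18\beta]$ with $\cos(vl)\le0$. Note that $v\le1$. Use the losses of Eq.~\ref{eq:wave}, which do not depend on the learner. Below, sums over $m$ run over the clients with $\nu_m>0$. We have $|f^t|\le2/3$. For a direction $\xi$ with component $\xi_m$ along $\theta_m$,
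\begin{align*}
3\,|\xi^\top\nabla^2f^t(w)\,\xi|\le\xi_1^2+\sum_m(\xi_m-\sqrt{\nu_m}\,\xi_1)^2\le3\xi_1^2+2\sum_m\xi_m^2\le3\normsq\xi .
\end{align*}
So Assumptions~\ref{assum:smooth} and~\ref{assum:bounded} hold. Define $\delta\ge0$ and $\psi$ by
\begin{align*}
\delta e^{\mathrm i\psi}=\frac1W\sum_{j=0}^{l-1}\alpha^je^{\mathrm ivj}=\frac{1-\alpha^le^{\mathrm ivl}}{W(1-\alpha e^{\mathrm iv})}.
\end{align*}
The numerator has real part at least one. The denominator has modulus at most $W(1-\alpha)+Wv\le1+Wv\le19\beta W$. Hence $\delta^2\ge R/722$. For $t\ge l$,
\begin{align*}
3F_t(w)=\delta\cos(\theta_1-vt+\psi)+\sum_m\nu_m\cos\phi_m .
\end{align*}

Fix any learner. Let $\chi_t=\theta_1^t-vt+\psi$, let $\phi_m^t$ be the value of $\phi_m$ at $w^t$, and put $r_t=9\,\E\normsq{\nabla F_t(w^t)}$. At $w^t$, the derivative of $3F_t$ in $\theta_m$ is $-\sqrt{\nu_m}\sin\phi_m^t$. The direction with $\xi_1=1$ and $\xi_m=\sqrt{\nu_m}$ has squared norm at most two and leaves every $\phi_m$ unchanged. The derivative of $3F_t$ along it is $-\delta\sin\chi_t$. Therefore, for $t\ge l$,
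\begin{align}\label{eq:twocosts}
\sum_m\nu_m\E\sin^2\phi_m^t\le r_t,\qquad\delta^2\,\E\sin^2\chi_t\le2r_t .
\end{align}

Let $n=\lfloor T/4\rfloor$, so that $n\ge l\ge W\ge1/\beta$ and $n\ge T/8$. Put $\bar r=\frac1n\sum_{t=n}^{4n}r_t$. Then $\E\,\SLR_l(T)\ge T\bar r/72$. Since $72\cdot36100<3\cdot10^6$, it suffices to prove $\bar r\ge R/36100$. This is immediate if $\bar r>\delta^2/50$, so assume that $\bar r\le\delta^2/50$.

\paragraph{c) Client 1 must move.}
Let $b_t=|\sin(\theta_1^{t+1}-\theta_1^t)|$. By Eq.~\ref{eq:frozen}, $0\le b_t\le\ind{1\in A_t}$. Put $k=\lceil1/v\rceil$. Then $1\le kv\le2$, so $\sin(kv)\ge4/5$ and $k\le2/v\le n$. We have
\begin{align*}
kv=\chi_t-\chi_{t+k}+\sum_{s=t}^{t+k-1}(\theta_1^{s+1}-\theta_1^s).
\end{align*}
Summing over $n\le t<2n$,
\begin{align*}
\frac{4n}5\leos{1)}\sum_{t=n}^{2n-1}\big(\E|\sin\chi_t|+\E|\sin\chi_{t+k}|\big)+k\sum_{s=n}^{3n-1}\E b_s
\leos{2)}\frac{2n\sqrt{2\bar r}}\delta+k\sum_{s=n}^{3n-1}\E b_s ,
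\end{align*}
where 1) uses $|\sin(x+y)|\le|\sin x|+|\sin y|$, and 2) uses the Cauchy--Schwarz inequality and Eq.~\ref{eq:twocosts}. Since $\sqrt{2\bar r}/\delta\le1/5$, we obtain
\begin{align}\label{eq:move}
\sum_{s=n}^{3n-1}\E b_s\ge\frac{2n}{5k}\ge\frac{nv}5\ge3n\beta .
\end{align}
Choose $t^*\in\{3n,\dots,4n\}$ with $r_{t^*}\le\bar r$, which is possible by averaging, and put $n^*=t^*-n\in[2n,3n]$. Define the average movement on an event of type $A$ by
\begin{align*}
a(A)=\frac1{n^*}\sum_{t=n}^{t^*-1}\E[b_t\mid A_t=A],
\end{align*}
with $a(A)=0$ outside the support of $\mu$. Then $0\le a(A)\le\ind{1\in A}$, and $\E a(A)\ge\beta$ by Eq.~\ref{eq:move}. In particular $p_1\ge\beta$. So Eq.~\ref{eq:dual} applies to $a$, and $1/p_1\le n$.

\paragraph{d) The cost of moving.}
Fix $m$ with $\nu_m>0$. Let $u_t=\sin^2\phi_m^t$, and let $B_t$ be the indicator that $A_t$ contains $1$ or $m$. Then
\begin{align*}
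b_t^2\,\ind{m\notin A_t}\leos{1)}2B_t(u_t+u_{t+1})\eqos{2)}4B_tu_t+2(u_{t+1}-u_t).
\end{align*}
Here 1) holds because $\theta_1^{t+1}-\theta_1^t=\phi_m^t-\phi_m^{t+1}$ when $m\notin A_t$, and $b_t=0$ when $B_t=0$. Step 2) holds because $u_{t+1}=u_t$ when $B_t=0$. By Assumption~\ref{assum:events}, $B_t$ is independent of $u_t$, and $\E B_t\le p_1+p_m\le2p_m$. Hence
\begin{align*}
\sum_{t=n}^{t^*-1}\E\left[b_t^2\,\ind{m\notin A_t}\right]\le8p_m\sum_{t=n}^{t^*-1}\E u_t+2\,\E u_{t^*}.
\end{align*}
By Jensen's inequality, the left side is at least $n^*\E[a(A)^2\ind{m\notin A}]$. Multiplying by $\nu_m/p_m$, summing over $m$ and using Eq.~\ref{eq:twocosts}, we get
\begin{align*}
n^*Q_\nu(a)\le8\sum_{t=n}^{t^*-1}r_t+\frac{2r_{t^*}}{p_1}\le10\,n\bar r .
\end{align*}
Since $n^*\ge2n$, Eq.~\ref{eq:dual} gives $\bar r\ge R/10$. \hfill$\blacksquare$

\section{Regret analysis: upper bound}\label{app:upper}

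\textit{Proof of Lemma~\ref{lem:path}:}

If $\nabla\Phi(z)=0$, take the constant path. Otherwise let $y(u)$, $u\ge0$, solve $y'=-\nabla\Phi(y)$ with $y(0)=z$. Put $\Delta(u)=\Phi(z)-\Phi(y(u))$. This function is bounded and continuously differentiable, with
\begin{align*}
\Delta'(u)=\normsq{\nabla\Phi(y(u))}=\normsq{y'(u)} .
\end{align*}
The function $\Delta(u)e^{-2u/H}$ is positive for $u>0$ and vanishes at $0$ and at infinity. Let $\tau>0$ be its smallest maximizer, and put $I=\Delta(\tau)$. Then
\begin{align}\label{eq:stop}
\Delta'(\tau)=\frac{2I}H,\qquad\Delta(u)\le Ie^{-2(\tau-u)/H}\quad\text{for }0\le u\le\tau .
\end{align}
Let $s(u)=e^{(u-\tau)/H}-e^{-\tau/H}$, which increases from $0$ to $s(\tau)<1$ on $[0,\tau]$. Define $\gamma(s(u))=y(u)$ on this range, and extend $\gamma$ by constants on both sides. Then
\begin{align*}
\int_\mbR\normsq{\gamma'(s)}ds=H\int_0^\tau\Delta'(u)e^{(\tau-u)/H}du
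\eqos{1)}HI+\int_0^\tau\Delta(u)e^{(\tau-u)/H}du\leos{2)}2HI,
\end{align*}
where 1) integrates by parts and 2) uses Eq.~\ref{eq:stop}. Also, $s'(u)\le1/H$ gives
\begin{align*}
\int_0^{s(\tau)}\normsq{\nabla\Phi(\gamma(s))}ds=\int_0^\tau\Delta'(u)s'(u)\,du\le\frac IH .
\end{align*}
For $s>s(\tau)$ the squared gradient equals $2I/H$, and for $s<0$ it equals $\normsq{\nabla\Phi(z)}$. Splitting the expectation over these three ranges proves the second bound. \hfill$\square$

\medskip\noindent
\textit{Proof of Theorem~\ref{theo:upper}:}

Write $\kappa=\kappa(\beta)$ and $a=\beta h$. Then
\begin{align}\label{eq:a}
0\le a(A)\le\ind{1\in A},\qquad\E a(A)=\beta,\qquad\E\left[a(A)^2\ind{m\notin A}\right]\le\beta^2\kappa^2p_m .
\end{align}
Let $K=\lceil T/N\rceil$, so that $(K-1)N<T$. Epoch $k\in\{0,\dots,K-1\}$ consists of rounds $kN+1,\dots,kN+N$. For the analysis, complete the last epoch with further independent events.

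For epoch $k$, let $\Phi_k=F_{kN}$ and $\hat z_k=z^{kN+1}$. Let $\gamma_k$ be the path and $I_k$ its decrease in Lemma~\ref{lem:path}. All four are determined at the start of the epoch. Let $X_{k,j}$ be the value of $X$ after $j$ events of the epoch. Then $z^{kN+j+1}=\gamma_k(X_{k,j})$ for $0\le j\le N$. Conditionally on the history before the epoch and on all events in it, $X_{k,j}$ is uniform on an interval of length one.

The total advance $X_{k,N}-X_{k,0}$ is a sum of $N$ independent copies of $a(A)$. It has mean $N\beta\ge8$ and variance at most $N\beta$. If it is at least two, then $X_{k,N}\ge1$. By Chebyshev's inequality, conditionally on the history before the epoch,
\begin{align}\label{eq:finish}
\PP(X_{k,N}<1)\le\frac{N\beta}{(N\beta-2)^2}\le\frac29<\frac14 .
\end{align}

\paragraph{a) Total descent.}
Put $J=\sum_{k<K}\E I_k$. Then
\begin{align*}
\frac34J\leos{1)}\E\sum_{k<K}\big(\Phi_k(\hat z_k)-\Phi_k(\hat z_{k+1})\big)
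=\E\Big[\sum_{k=1}^{K-1}(\Phi_k-\Phi_{k-1})(\hat z_k)-\Phi_{K-1}(\hat z_K)\Big]
\leos{2)}\frac{4(K-1)N}W ,
\end{align*}
where 1) uses Eq.~\ref{eq:finish} and the monotonicity of $\Phi_k$ along $\gamma_k$. The equality uses $\Phi_0\equiv0$, and 2) uses this fact and Eq.~\ref{eq:drift}. Thus $J\le16T/(3W)$.

\paragraph{b) The gradient at the target.}
Let $g_k=\E\normsq{\nabla\Phi_k(\hat z_k)}$, so that $g_0=0$. For $k\le K-2$, Eqs.~\ref{eq:drift}, \ref{eq:path} and~\ref{eq:finish} give
\begin{align*}
g_{k+1}\le2\,\E\normsq{\nabla\Phi_k(\gamma_k(X_{k,N}))}+\frac{16N^2}{W^2}\le\frac{g_k}2+\frac{6\,\E I_k}H+\frac{16N^2}{W^2}.
\end{align*}
Summing, $\sum_{k<K}g_k\le12J/H+32(K-1)N^2/W^2$. Applying Eq.~\ref{eq:path} in every round,
\begin{align}\label{eq:target}
\sum_{k<K}\sum_{j=0}^{N-1}\E\normsq{\nabla\Phi_k(z^{kN+j+1})}
\le N\Big(\sum_{k<K}g_k+\frac{3J}H\Big)\le\frac{15NJ}H+\frac{32TN^2}{W^2}.
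\end{align}

\paragraph{c) The lag of passive clients.}
Let $e^t=z^t-w^t$. Then $e^1=0$, and the server's block of $e^t$ is always zero. For a client $m$,
\begin{align*}
e_m^{t+1}=\ind{m\notin A_t}\,e_m^t+Y_m^t,\qquad Y_m^t=\ind{m\notin A_t}\,(z_m^{t+1}-z_m^t).
\end{align*}
The target moves only when $1\in A_t$, so
$2\langle e_m^t,Y_m^t\rangle\le\frac12\ind{1\in A_t}\normsq{e_m^t}+2\normsq{Y_m^t}$.
Since $A_t$ is independent of $e^t$ and $p_1\le p_m$,
\begin{align*}
\E\normsq{e_m^{t+1}}\le\Big(1-\frac{p_m}2\Big)\E\normsq{e_m^t}+3\,\E\normsq{Y_m^t},
\qquad\text{hence}\qquad
\sum_{t=1}^{KN}\E\normsq{e_m^t}\le\frac6{p_m}\sum_{t=1}^{KN}\E\normsq{Y_m^t}.
\end{align*}
Let $\gamma_{k,m}$ be block $m$ of $\gamma_k$, with energy $\mathcal E_{k,m}=\int_\mbR\|\gamma_{k,m}'(s)\|^2ds$. For every $c\ge0$, the Cauchy--Schwarz inequality gives
\begin{align*}
\int_\mbR\normsq{\gamma_{k,m}(x+c)-\gamma_{k,m}(x)}dx\le c\int_\mbR\int_x^{x+c}\normsq{\gamma_{k,m}'(s)}ds\,dx=c^2\mathcal E_{k,m}.
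\end{align*}
For a round $t$ of epoch $k$, average first over the random shift, using this bound with $c=a(A_t)$. Since $A_t$ is independent of $\gamma_k$, Eq.~\ref{eq:a} then gives
\begin{align*}
\E\normsq{Y_m^t}\le\E\left[a(A_t)^2\ind{m\notin A_t}\,\mathcal E_{k,m}\right]\le\beta^2\kappa^2p_m\,\E\,\mathcal E_{k,m}.
\end{align*}
By Eq.~\ref{eq:path}, $\sum_m\mathcal E_{k,m}\le2HI_k$. Summing over clients and rounds,
\begin{align}\label{eq:lag}
\sum_{t=1}^{KN}\E\normsq{e^t}\le12\beta^2\kappa^2HNJ .
\end{align}

\paragraph{d) Combining the bounds.}
For a round $t\le T$ of epoch $k$, smoothness and Eq.~\ref{eq:drift} give
\begin{align*}
\normsq{\nabla F_t(w^t)}\le3\Big(\normsq{\nabla\Phi_k(z^t)}+\normsq{e^t}+\frac{8N^2}{W^2}\Big).
\end{align*}
Therefore
\begin{align*}
\frac{\E\,\SLR_l(T)}T
&\leos{1)}\frac{16N}W\Big(\frac{15}H+12\beta^2\kappa^2H\Big)+\frac{120N^2}{W^2}\\
&\leos{2)}\frac{144}{\beta W}\Big(\frac{15}{\beta W}+27\beta\kappa\Big)+\frac{9720}{(\beta W)^2}
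=\frac{11880}{(\beta W)^2}+\frac{3888\,\kappa}W ,
\end{align*}
where 1) uses Eqs.~\ref{eq:target} and~\ref{eq:lag} and $J\le16T/(3W)$, and 2) uses $N\le9/\beta$, the definition of $H$, and $\beta\kappa H\le1$. Together with $\SLR_l(T)\le2T$, this proves the theorem. \hfill$\blacksquare$

\section{Regret analysis: consequences}\label{app:rest}

\textit{Proof of Corollary~\ref{coro:drift}:}

The proof of Theorem~\ref{theo:upper} uses only that the $F_t$ are bounded by one, have $1$-Lipschitz gradients, start from $F_0\equiv0$ and satisfy Eq.~\ref{eq:drift}. It therefore applies with $f^t$ in place of $F_t$.

For the lower bound, take $l=W$ and $\alpha=1$. By Eq.~\ref{eq:drift}, the window averages of any stream satisfying Assumptions~\ref{assum:smooth} and~\ref{assum:bounded} belong to the drifting class. A learner for that class, when given these averages, is a learner for the original stream whose $\SLR_l$ equals its $\DLR_1$ on the averages. Theorem~\ref{theo:lower} applies to it. \hfill$\square$

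\medskip\noindent
\textit{Proof of Proposition~\ref{prop:onestep}:}

Let $P_t$ be the projection onto the blocks in $A_t\cup\{0\}$. By the descent lemma and Eq.~\ref{eq:drift},
\begin{align*}
\frac12\sum_{t=1}^T\normsq{P_t\nabla F_t(w^t)}\le\sum_{t=1}^T\big(F_t(w^t)-F_t(w^{t+1})\big)=\sum_{t=1}^T(F_t-F_{t-1})(w^t)-F_T(w^{T+1})\le\frac{4T}W .
\end{align*}
The vector $\nabla F_{t-1}(w^t)$ is independent of $A_t$, so $p_1\E\normsq{\nabla F_{t-1}(w^t)}\le\E\normsq{P_t\nabla F_{t-1}(w^t)}$. Passing from $F_t$ to $F_{t-1}$ and back with Eq.~\ref{eq:drift},
\begin{align*}
\E\normsq{\nabla F_t(w^t)}\le\frac2{p_1}\Big(2\,\E\normsq{P_t\nabla F_t(w^t)}+\frac{16}{W^2}\Big)+\frac{16}{W^2}.
\end{align*}
The sum over $t$ is at most $32T/(p_1W)+48T/(p_1W^2)\le80T/(p_1W)$. \hfill$\square$

\medskip\noindent
\textit{Proof of Corollaries~\ref{coro:dichotomy} and~\ref{coro:single}:}

If $q>0$, the choice $h=\ind{A=[M]}/q$ gives $\kappa(q)=0$. Hence $W^{-2}\le R\le(qW)^{-2}$. If $q=0$, every event leaves some client passive. A minimizer $h$ in Eq.~\ref{eq:kappa} then satisfies
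\begin{align*}
1\le\E h(A)^2\le\sum_{m\in[M]}\E\left[h(A)^2\ind{m\notin A}\right]\le M\kappa(\beta)^2 .
\end{align*}
The choice $h=\ind{1\in A}/p_1$ gives $\kappa(p_1)\le1/p_1$. So $1/(\sqrt M\,W)\le R\le(p_1W)^{-2}+(p_1W)^{-1}$.

If every event activates at most one client, every $h\in\mathcal H_\beta$ equals $\ind{A=\{1\}}/p_1$ almost surely. Then $\kappa(\beta)^2=1/(p_1p_2)$ for all $\beta$, and the infimum in Eq.~\ref{eq:R} is attained at $\beta=p_1$. \hfill$\square$

\medskip\noindent
\textit{Proof of Corollary~\ref{coro:independent}:}

Put $\bar\kappa^2=(1-p_2)/(p_1p_2)$. The two choices of $h$ in the previous proof give $\kappa(q)=0$ and $\kappa(p_1)\le\bar\kappa$. This proves the upper bound in Eq.~\ref{eq:independent}.

For the lower bound, if $\beta\le2q$ then $(\beta W)^{-2}\ge(qW)^{-2}/4$. Since $(\beta W)^{-2}\ge(p_1W)^{-2}$ always holds, it remains to show that $\kappa(\beta)^2\ge\bar\kappa^2/72$ when $2q<\beta\le p_1$. In that case a minimizer $h$ satisfies $\E[h(A)\ind{A\ne[M]}]\ge1-q/\beta\ge1/2$. Take positive weights $\nu_2,\dots,\nu_M$ of sum one. Let $\mathcal B$ be the event that $1\in A$ and $A\ne[M]$, and on $\mathcal B$ put $c(A)=\sum_{m\notin A}\nu_m/p_m>0$. By the Cauchy--Schwarz inequality,
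\begin{align}\label{eq:cs}
\frac14\le\E\left[h(A)^2c(A);\mathcal B\right]\cdot C\le\kappa(\beta)^2\,C,\qquad C=\E\left[1/c(A);\mathcal B\right].
\end{align}
If $Z$ stochastically dominates a binomial variable with parameters $n\ge0$ and $\rho>0$, and takes integer values, then
\begin{align}\label{eq:binomial}
\E[1/Z;Z\ge1]\le\E\frac2{Z+1}\le\frac{2\big(1-(1-\rho)^{n+1}\big)}{(n+1)\rho}\le\frac2{(n+1)\rho}.
\end{align}

Suppose first that all $p_m$ equal $p$. Then $p<1$, because $2q<p$. Take $\nu_m=1/(M-1)$. Then $c(A)=Z/(p(M-1))$, where $Z$ counts the passive clients among $2,\dots,M$. Eq.~\ref{eq:binomial} with $n=M-1$ and $\rho=1-p$ gives $C\le2p^2/(1-p)$. By Eq.~\ref{eq:cs}, $\kappa(\beta)^2\ge\bar\kappa^2/8$.

Suppose next that all $p_m\le3/4$. Take $\nu_m=\frac1{2(M-1)}+\frac12\ind{m=2}$. If $2\notin A$, then $1/c(A)\le2p_2$. If $2\in A$, then $1/c(A)\le2(M-1)/Z$, where $Z$ now counts the passive clients among $3,\dots,M$. Eq.~\ref{eq:binomial} with $n=M-2$ and $\rho=1/4$ gives $C\le p_1(2p_2+16p_2)=18p_1p_2$. By Eq.~\ref{eq:cs}, $\kappa(\beta)^2\ge1/(72p_1p_2)\ge\bar\kappa^2/72$. \hfill$\blacksquare$

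\end{document}
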